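# MINIMAX ESTIMATION OF A CHARACTERISTIC FUNCTION WHEN YUKICH'S TAIL CONDITION FAILS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider the laws on $\mathbf R$ with a density $f$ such that $f(x)+f(-x)$ is nonincreasing beyond a fixed point, and with $P(|X|>M(\varepsilon))\le\varepsilon^2$ for a given nonincreasing $M$. We show that no estimator of the characteristic function on $[-\frac12,\frac12]$ has worst-case sup-norm risk $O(n^{-1/2})$ over this class unless Yukich's integral $\int_0^1(\log M(\varepsilon))^{1/2}d\varepsilon$ is finite. Whenever the integral diverges, we find the order of the minimax risk, which the empirical characteristic function attains. For the real part we find the minimax risk with its exact constant, and it can be smaller by a power of $n$. With no restriction on the tails, the minimax risk for the real part is asymptotic to $(\log n/(3n))^{1/2}$.

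---

Let $X,X_1,X_2,\dots$ be independent real random variables with law $P$ and characteristic function $c(t)$. Put
$$c_n(t):=n^{-1}\sum_{k\le n}e^{itX_k},\qquad C_n:=n^{1/2}(c_n-c),$$
and let $\|\cdot\|$ be the supremum norm on $[-\frac12,\frac12]$. Fix $x_0\ge3$ and consider the condition

(A) $P$ has a density $f$, and $g(x):=f(x)+f(-x)$ is nonincreasing for $x\ge x_0$.

Building on Csörgő [4] and Marcus [12], Yukich [18] proved that under (A) the process $C_n$ converges weakly to a Gaussian process iff
$$\int_0^1(\log M(\varepsilon))^{1/2}\,d\varepsilon<\infty,\tag{1}$$
where $M(\varepsilon):=\inf\{M\ge1:P(|X|\ge M)\le\varepsilon^2\}$. This is a statement about one estimator of $c$. We determine how well an arbitrary estimator can do when (1) fails. Two definitions are needed.

**DEFINITION.** An *envelope* is a nonincreasing function $M:(0,1]\to[1,\infty]$. Let $\mathcal P(M)$ be the set of laws satisfying (A) and $P(|X|>M(\varepsilon))\le\varepsilon^2$ for all $\varepsilon$. Put
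$$R_n(M):=\inf_{\hat r}\sup_{P\in\mathcal P(M)}E\|\hat r-\operatorname{Re}c\|,\qquad R_n^*(M):=\inf_{\hat c}\sup_{P\in\mathcal P(M)}E\|\hat c-c\|.$$
The infima are over all estimators based on $X_1,\dots,X_n$. These may depend on $M$ and $x_0$. Expectations are outer expectations where necessary.

**DEFINITION.** Let $H(v):=\log M(v^{1/2})$. For $\ell\ge0$ put
$$\Gamma(\ell):=\sup\Big\{\int_0^1b(v)\,dv:\ b\ge0,\ \int_v^1b^2\le\min(H(v),\ell)\ \text{ for all }0<v\le1\Big\}.$$

This is a sharpened form of a truncation of (1). We check below that
$$\tfrac12\int_0^1\min(\log M(\varepsilon),\ell)^{1/2}d\varepsilon\le\Gamma(\ell)\le4\int_0^1\min(\log M(\varepsilon),\ell)^{1/2}d\varepsilon.\tag{2}$$

Apart from the existence of a density, (A) restricts only the law of $|X|$, that is, only $\operatorname{Re}c$. Our main result concerns this function.

**THEOREM 1.** *For each $\eta>0$ there is $C=C(\eta,x_0)$ such that, for every envelope $M$ and every $n$,*
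$$(1-\eta)\,\Gamma(\tfrac13\log n)-C\ \le\ n^{1/2}R_n(M)\ \le\ (1+\eta)\,\Gamma(\tfrac13\log n)+C.$$
*The lower bound holds already for the symmetric laws in $\mathcal P(M)$ whose density is nonincreasing on $(0,\infty)$. In particular, if (1) fails, then*
$$R_n(M)\sim n^{-1/2}\,\Gamma(\tfrac13\log n).$$

For $M\equiv\infty$ we have $\Gamma(\ell)=\ell^{1/2}$. So the minimax risk for $\operatorname{Re}c$ over all laws satisfying (A) is asymptotic to $(\log n/(3n))^{1/2}$.

The constant $\frac13$ comes from the following balance. Observations with $|tX|>n^{1/2}$ can be discarded, at the price of a bias $O(n^{-1/2})$. In the range $|tX|\approx B$ there are about $B$ Fourier coefficients. Monotonicity lets us predict all but about $n/B^2$ of them to within the noise level (Lemma 2). The two counts agree at $B=n^{1/3}$.

For the whole of $c$, a different truncation of (1) appears. Let
$$I_n(M):=\int_0^1\min(\log M(\varepsilon),\,n\varepsilon^2)^{1/2}\,d\varepsilon.$$

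**THEOREM 2.** *There is an absolute constant $K$ such that, for every envelope $M$ and every $n$, each of the quantities*
$$n^{1/2}R_n^*(M),\qquad\sup_{P\in\mathcal P(M)}E\|C_n\|,\qquad\sup_{P\in\mathcal P(M)}E\|\operatorname{Re}C_n\|$$
*lies between $K^{-1}I_n(M)-K$ and $K(I_n(M)+1)$.*

The two theorems, (2) and monotone convergence show that (1) cannot be weakened by changing the estimator.

**COROLLARY.** *For any envelope $M$, each of the statements $R_n(M)=O(n^{-1/2})$ and $R_n^*(M)=O(n^{-1/2})$ is equivalent to (1).*

**EXAMPLE.** Take the laws satisfying (A) and $P(|X|>x)\le(1+\log x)^{-\alpha}$ for $x\ge1$. Condition (1) fails iff $\alpha\le1$. For $0<\alpha<1$,
$$R_n\sim\frac{1+\alpha}{(1-\alpha)\,\alpha^{1/2}}\Big(\frac{\alpha\log n}{3(1+\alpha)}\Big)^{(1-\alpha)/2}n^{-1/2},\qquad R_n^*\asymp n^{-\alpha/(1+\alpha)}.$$
For $\alpha=1$ we have $R_n\sim n^{-1/2}\log\log n$ and $R_n^*\asymp n^{-1/2}\log n$. By Theorem 2, the worst-case risk of $\operatorname{Re}c_n$ has the order of $R_n^*$, so it is far from optimal. The computation is given at the end.

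The closest earlier results on characteristic functions concern particular estimators. See [5, 13] for $c_n$ on long intervals and [7] for a smoothed version. Smoothing can restore the rate $n^{-1/2}$ for some pregaussian classes that are not Donsker [8, 15], but by [12] that situation does not occur for the present class of exponentials. Minimax lower bounds in a general norm are known for Gaussian shift models [6], and they make the Corollary plausible. They do not take account of (A), which determines the truncation in Theorem 1. The minimax $L^1$ rate for a bounded monotone density on a bounded interval is $n^{-1/3}$ [2], which yields only that rate for $c$. Exact sup-norm constants are known for estimating a Hölder density [10]. We know of no earlier determination of the order of $R_n$ or $R_n^*$ when (1) fails.

Several ideas in the proofs are borrowed. The functional $\Gamma$ is, up to normalization, the ground state energy of the continuous random energy model [3]. Lemma 3 uses the truncated second moment method [9] on a tree; compare [1]. Lemma 2 combines Maurey's sampling argument [14] with minimum distance selection [17]. The comparison of cutoffs in the upper bound is in the spirit of Lepski [11].

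We now fix notation. Throughout, $0<\eta\le\frac1{10}$ and $\lambda:=\log n$. The constant in $O(\eta)$ is absolute. Constants $C$, and the meaning of "$n$ large", depend only on $\eta$ and $x_0$. Write $P\varphi:=\int\varphi\,dP$ and $\nu_n:=n^{1/2}(P_n-P)$, where $P_n$ is the empirical measure.

For $s\ge0$ let $v(s)$ be the length of the interval $\{v:H(v)>s\}$. The tail condition defining $\mathcal P(M)$ is equivalent to
$$P(|X|>e^s)\le v(s)\qquad(s\ge0).\tag{3}$$
Under (A), monotonicity and the second mean value theorem give, for $2x_0\le z<z'\le\infty$ and $t>0$,
$$\Big|\int_z^{z'}\cos(tx)g(x)\,dx\Big|\le\frac{2g(z)}t\le\frac{4P(z/2<|X|\le z)}{tz}.\tag{4}$$

The function $\Gamma$ is nondecreasing, and $\Gamma(\ell)\le\ell^{1/2}$. Averaging or rescaling the admissible functions $b$ shows that
$$\Gamma(\ell)+\Gamma(\ell')\le2\Gamma\big(\tfrac{\ell+\ell'}2\big),\qquad\Gamma(\beta\ell)\le\beta^{1/2}\Gamma(\ell)\quad(\beta\ge1).\tag{5}$$
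The right inequality in (2) follows from Cauchy–Schwarz on each interval $[4^{-j-1},4^{-j}]$. For the left one, let $w_k$ be the length of $\{\min(H,\ell)>4^k\}$, $k\in\mathbf Z$. The function $b=\frac12\sum_{w_k>0}2^kw_k^{-1/2}1_{(0,w_k)}$ is admissible by the triangle inequality in $L^2$. Its integral $\frac12\sum2^kw_k^{1/2}$ is at least the left side of (2).

We use one result from empirical process theory [16, Lemma 3.4.2]. If a class of functions bounded by 2 satisfies $P\varphi^2\le\sigma^2$, then $E\sup|\nu_n\varphi|$ is at most an absolute constant times $\mathcal J+\mathcal J^2/(\sigma^2n^{1/2})$. Here $\mathcal J:=\int_0^\sigma(1+\log N_{[\,]}(\varepsilon))^{1/2}d\varepsilon$, and $N_{[\,]}$ counts brackets in $L^2(P)$.

Suppose the class is $\{\varphi_t:t\in U\}$ with $U\subset\mathbf R$ finite, and that $t\mapsto\varphi_t(x)$ has total variation at most $V\ge1$ for every $x$. Let $W(t)$ be the $P$-mean of the variation up to $t$. The values of $\lfloor W/\delta\rfloor$ split $U$ into at most $1+V/\delta$ consecutive pieces, on each of which the oscillation of $\varphi_t$ has $P$-mean at most $\delta$. Hence $N_{[\,]}(\varepsilon)=O(V/\varepsilon^2)$. For $0<\sigma\le2$ we obtain
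$$E\sup_{t\in U}|\nu_n\varphi_t|\le K\big(\sigma L^{1/2}+Ln^{-1/2}\big),\qquad L:=\log(4V/\sigma),\tag{6}$$
with $K$ absolute. This extends to countable $U$ by monotone convergence.

Theorem 1 rests on three lemmas. The first is a maximal inequality with the right leading constant.

**LEMMA 1.** *Let $P\in\mathcal P(M)$ and let $U\subset[0,\frac12]$ be countable. Let $\varphi_t(x)=\cos(tx)1\{|x|<y(t)\}$, where $y$ is nonincreasing on $U$. Suppose that for every $x$ the variation of $t\mapsto\varphi_t(x)$ on $U$ is at most $V$, where $1\le V\le n$. Then*
$$E\Big(\sup_{t\in U}|\nu_n\varphi_t|-(1+\eta)\Gamma(\log V)\Big)_+\le C.$$

The second gives a preliminary estimator that is very accurate at most frequencies. For $y\ge2x_0$ let
$$A_y:=\{y\le|x|<2y\},\qquad\theta_y(\omega):=\int_{A_y}\cos(\omega x/y)\,dP(x).$$
A *cell* is an interval $(k,k+1]$ with $k$ an integer.

**LEMMA 2.** *Let $n$ be large and $\delta:=n^{-1/2}/\lambda$. For each $y\ge2x_0$ there is an estimator $\hat\theta_y$, based on $m:=\lceil n/\lambda\rceil$ observations, such that under any law satisfying (A) the following holds with probability at least $1-n^{-2}$. For every power of two $N\in[n^{1/3},n^{1/2}]$, the set*
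$$\{\omega\in(N,2N]:\ |\hat\theta_y(\omega)-\theta_y(\omega)|>3\delta\}$$
*meets fewer than $S_N:=\lceil\lambda^9n/N^2\rceil$ cells.*

The third lemma concerns the laws used in both lower bounds. Suppose that numbers $s_j$, $p_j>0$ and $e_j\ge0$, $1\le j\le J$, satisfy
$$s_1\ge s_*,\qquad s_{j+1}\ge(1+\eta)s_j,\qquad\sum_{i\ge j}p_i\le v(s_j),\qquad\sum_{i\le j}e_i\le(1-4\eta)s_j.\tag{7}$$
Put $s_0:=0$, $y_0:=1$, $Q:=\lceil40/\eta\rceil$, and
$$d_j:=\lfloor e^{s_j-s_{j-1}}/Q\rfloor,\qquad y_j:=Qd_jy_{j-1},\qquad N_j:=d_1\cdots d_j.$$
Choose $s_*=s_*(\eta)$ so large that (7) implies
$$e^{(1-\eta)s_j}\le N_j\le y_j\le e^{s_j},\qquad\sum_{j\ge1}\frac3{\eta^2s_j}\le\eta^2,\qquad\sum_{j\ge1}e^{-\eta s_j}\le\eta^2.\tag{8}$$

Let $T_j$ consist of the $N_j$ distinct numbers $2\pi\sum_{i\le j}k_i/y_i$ with integers $1\le k_i\le d_i$. These sets are the levels of a tree, with leaves $T:=T_J\subset[0,\frac12]$. If $t_j\in T_j$ is the ancestor of the leaf $t$, then
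$$t_jy_j\in\{2\pi,4\pi,\dots\},\qquad0\le(t-t_j)y_j\le4\pi/Q\le\eta.\tag{9}$$

Let $P_0$ be the following law of a pair $(j,u)$. The *label* $j\in\{0,\dots,J\}$ has probability $p_j$, where $p_0:=1-\sum_{j\ge1}p_j$. Independently, $u$ has density $(1-|u|)_+$. Put $X:=y_ju$. By (7) and (8), $X$ satisfies (3) under any law that has these label probabilities and $|u|\le1$.

The Fourier transform of $(1-|u|)_+$ is $F(\omega)=(\sin(\omega/2)/(\omega/2))^2$, which vanishes on $2\pi\mathbf Z\setminus\{0\}$. Hence the functions
$$\zeta_{j,\tau}:=(2/p_j)^{1/2}\cos(\tau y_ju)\,1\{\text{label}=j\}\qquad(1\le j\le J,\ \tau\in T_j)$$
are orthonormal in $L^2(P_0)$ and have mean zero on each label. For $t\in T$ put
$$h_t:=\sum_j(2e_j/n)^{1/2}\zeta_{j,t_j},\qquad a:=(1-\eta)\sum_j(p_je_j/n)^{1/2}.$$
By (9),
$$\int\cos(tX)h_t\,dP_0=\sum_j(p_je_j/n)^{1/2}\big[F((t-t_j)y_j)+F((t+t_j)y_j)\big]\ge a.\tag{10}$$
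All of this remains true with sines in place of cosines. The second $F$ in (10) then has a minus sign, but it is at most $\eta^2/100$, while the first is at least $1-\eta^2/12$.

**LEMMA 3.** *Assume (7). Let $k$ be a function with $P_0k=0$ and $\sup|k|+\sup|h_t|\le\eta^2/s_J$ for all $t\in T$. For either choice of sign, the total variation distance between*
$$\frac1{|T|}\sum_{t\in T}\big((1+k\pm h_t)P_0\big)^{\otimes n}\qquad\text{and}\qquad\big((1+k)P_0\big)^{\otimes n}$$
*is $O(\eta)$.*

We first deduce the theorems and then prove the lemmas.

**PROOF OF THEOREM 1.** Put $\ell:=\lambda/3$. It suffices to treat large $n$ and to obtain the factors $1\pm O(\eta)$.

*Lower bound.* Let $s_j:=s_*(1+\eta)^{j-1}$, and let $J$ be the largest index with $s_J\le(1-\eta)\ell$. Put $v_j:=v(s_j)$ for $j\le J$, $v_{J+1}:=0$ and $p_j:=v_j-v_{j+1}$. Choose an admissible $b$ with $\int b\ge\Gamma(\ell)-1$, and set
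$$e_j:=(1-6\eta)\int_{v_{j+1}}^{v_j}b^2.$$
The integral $\int_{v_{j+1}}^1b^2$ is at most $s_{j+1}$ for $j<J$, and at most $\ell\le(1+\eta)s_J/(1-\eta)$ for $j=J$. This gives the last condition in (7). Also $\int_{v_1}^1b\le s_1^{1/2}$.

Discard the levels with $p_j<\lambda^{-3}$ and renumber. This preserves (7) and reduces $\sum(p_je_j)^{1/2}$ by at most $C$. Cauchy–Schwarz on each interval $[v_{j+1},v_j]$ therefore gives
$$n^{1/2}a\ge(1-O(\eta))\Gamma(\ell)-C.\tag{11}$$
If no level remains, then $\Gamma(\ell)\le C$ and there is nothing to prove.

Let $\Pi$ be the law of a vector $\vartheta=(\vartheta_{j,\tau})$ with independent coordinates, uniform on $[-\lambda,\lambda]$. Using cosines, put
$$k_\vartheta:=n^{-1/2}\sum\vartheta_{j,\tau}\zeta_{j,\tau},\qquad P_\vartheta:=(1+k_\vartheta)P_0.$$
On each label, $k_\vartheta$ is a sum of at most $n^{(1-\eta)/3}$ cosines in $u$. Their frequencies are at most $n^{(1-\eta)/3}$, and their amplitudes are at most $2\lambda^{5/2}n^{-1/2}$. Hence $\sup|k_\vartheta|+\sup|h_t|\le n^{-1/6}$, and Lemma 3 applies.

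At a fixed $u$, the derivative $\partial_uk_\vartheta$ is a sum of independent centered terms whose squared bounds add up to at most $4\lambda^5n^{-\eta}$. Moreover $|\partial_u^2k_\vartheta|\le n$. Hoeffding's inequality on a grid of mesh $n^{-2}$ shows that, with $\Pi$-probability at least $1-\eta$, we have $|\partial_uk_\vartheta|\le\frac12$ everywhere. In that case $(1-u)(1+k_\vartheta)$ decreases on $[0,1]$ for each label. The law of $X$ is then symmetric, has a density nonincreasing on $(0,\infty)$, and belongs to $\mathcal P(M)$.

Let $c_\vartheta$ be the characteristic function of $X$ under $P_\vartheta$, which is real. For an estimator $\hat r$, define the truncated loss
$$\Lambda(\vartheta):=\min\Big(2a,\ \max_{t\in T}|\hat r(t)-c_\vartheta(t)|\Big).$$
Let $z_t$ be the vector with $k_{z_t}=h_t$. By (10), $\Lambda(\vartheta+z_t)+\Lambda(\vartheta-z_t)\ge2a$ for every sample. Translation by $\pm z_t$ moves $\Pi$ by at most $\sum_j(2e_j)^{1/2}/(2\lambda)\le\eta$ in total variation. Writing Av for the average over $t\in T$ and both signs, we obtain
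$$\begin{aligned}a&\le\operatorname{Av}\int E_\vartheta\Lambda(\vartheta\mp z_t)\,d\Pi(\vartheta)\\&\le\operatorname{Av}\int E_{\vartheta\pm z_t}\Lambda(\vartheta)\,d\Pi(\vartheta)+2\eta a\\&\le\int E_\vartheta\Lambda(\vartheta)\,d\Pi(\vartheta)+O(\eta)a.\end{aligned}$$
The last step is Lemma 3. The parameters $\vartheta$ that violate monotonicity contribute at most $2\eta a$ to the last integral. So the maximal risk of $\hat r$ is at least $(1-O(\eta))a$, and (11) gives the lower bound.

*Upper bound.* Since $\operatorname{Re}c$ is even and continuous, it suffices to define $\hat r(t)$ for rational $t\in(0,\frac12]$ and to extend it by upper limits and symmetry. Use the first $m$ observations as a preliminary sample. Let $P'$ and $\nu'$ be the empirical measure and process of the other $n':=n-m$.

Below, $y\ge2x_0$ is a power of two. Call $y$ *heavy* if $A_y$ contains at least a fraction $\lambda^{-3}$ of the preliminary sample, and *light* otherwise. At most $\lambda^3$ values are heavy. With probability at least $1-1/n$,

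(i) $P(A_y)\le2\lambda^{-3}$ for every light $y$, and

(ii) the conclusion of Lemma 2 holds for every heavy $y$.

Indeed, by the Dvoretzky–Kiefer–Wolfowitz inequality we may assume that all the empirical masses are accurate to within $\lambda^{-3}/2$. Lemma 2 is then needed only for the at most $2\lambda^3$ values of $y$ with $P(A_y)\ge\lambda^{-3}/2$. Our estimator will be clipped to $[-1,1]$, so the exceptional event adds at most $2/n$ to the risk. We condition on a preliminary sample satisfying (i) and (ii).

Choose powers of two $B_0<\dots<B_q$, with $B_0$ the least one $\ge n^{1/3}$, $B_q$ the greatest one $\le n^{1/2}$, $B_i\le n^\eta B_{i-1}$ and $q\le1/\eta$. Let $y_i(t)$ be the least power of two exceeding $B_i/t$. Define
$$\varphi_{i,t}(x):=\cos(tx)1\{|x|<y_i(t)\},\qquad\chi_{i,t}(x):=\cos(tx)\sum_{\substack{y\text{ light}\\B_i<ty\le B_q}}1_{A_y}(x),$$
and the candidate estimators
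$$r_i(t):=P'(\varphi_{i,t}+\chi_{i,t})+\sum_{\substack{y\text{ heavy}\\B_i<ty\le B_q}}\hat\theta_y(ty).$$
Each sum has at most $\lambda$ terms. Thus $P\chi_{i,t}^2\le2\lambda^{-2}$. The variation of $\chi_{i,t}$ in $t$ is at most $4n^{1/2}$, so (6) gives $E\sup_t|\nu'\chi_{i,t}|\le C$.

Let $i(t)$ be the least $i$ such that $|\hat\theta_y(ty)-\theta_y(ty)|\le3\delta$ for all heavy $y$ with $B_i<ty\le B_q$. This index depends on $P$ and is used only in the analysis. By (4), the region $|x|\ge y_q(t)$ contributes at most $8n^{-1/2}$ to $\operatorname{Re}c(t)$. Hence, for $i\ge i(t)$,
$$(n')^{1/2}|r_i(t)-\operatorname{Re}c(t)|\le|\nu'\varphi_{i,t}|+|\nu'\chi_{i,t}|+11.\tag{12}$$

The variation of $\varphi_{i,t}$ over all $t$ is at most $3B_i$. We claim that its variation over $U_i:=\{t:i(t)=i\}$ is at most
$$V_i:=n^{1+4\eta}/B_i^2.$$
For $i=0$ this follows from $3B_0\le V_0$. If $i\ge1$ and $t\in U_i$, then some heavy $y$ has $B_{i-1}<ty\le B_i$ and an error greater than $3\delta$ at $ty$. By (ii), $U_i$ is covered by at most $C\lambda^{12}n/B_{i-1}^2$ intervals $(k/y,(k+1)/y]$ with $k\ge B_{i-1}$. On such an interval $\varphi_{i,t}(x)$ vanishes unless $|x|\le2n^\eta y$, so its variation there is at most $2n^\eta+1$. Passing from one interval to the next adds at most 2. The total is at most $C\lambda^{12}n^{1+3\eta}/B_i^2\le V_i$, as claimed.

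Put $\rho(s):=(1+\eta)(n')^{-1/2}\Gamma(s)$ and
$$a_i:=\rho(\log3B_i),\qquad a_i':=\rho(\log V_i),\qquad\bar a:=\rho((1+9\eta)\ell).$$
Since $3B_iV_i\le3n^{2/3+4\eta}$, the concavity in (5) gives
$$a_i+a_i'\le2\bar a.\tag{13}$$
For real $z$ define
$$w_t(z):=\min_i\ \max\Big\{0,\ |z-r_i(t)|-a_i',\ \max_{k\ge i}\big(|z-r_k(t)|-a_k\big)\Big\}.$$
Apply Lemma 1 for each $i$, once to all $t$ and once to $U_i$. Taking $i=i(t)$ in the minimum and using (12), we get
$$E\sup_tw_t(\operatorname{Re}c(t))\le Cn^{-1/2}.\tag{14}$$

Suppose that the minima defining $w_t(z)$ and $w_t(z')$ are attained at $i\le i'$. Comparing both $z$ and $z'$ with $r_{i'}(t)$ and using (13), we find
$$|z-z'|\le2\bar a+w_t(z)+w_t(z').$$
Therefore the estimator
$$\hat r(t):=\sup_z\,\big(z-\bar a-w_t(z)\big)$$
satisfies $|\hat r(t)-z|\le\bar a+w_t(z)$ for every $z$. Take $z=\operatorname{Re}c(t)$ and clip $\hat r$ to $[-1,1]$. By (14), the risk is at most $\bar a+Cn^{-1/2}$. By (5), $n^{1/2}\bar a\le(1+O(\eta))\Gamma(\ell)$. Q.E.D.

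**PROOF OF THEOREM 2.** In this proof all constants are absolute. Put $v_k:=v(4^k)$. Let $J$ be the largest $k\ge0$ with $4^k\le nv_k$, or $J:=-1$ if there is none. Let
$$\Sigma:=\sum_{k=0}^J2^kv_k^{1/2}.$$
By the maximality of $J$,
$$n^{1/2}v_{J+1}\le2^{J+1}v_{J+1}^{1/2}\le2(\Sigma+1).\tag{15}$$
For $\varepsilon^2>v_{J+1}$ we have $H(\varepsilon^2)^{1/2}\le1+\sum_{k\le J}2^k1\{\varepsilon^2\le v_k\}$. Together with (15), this gives $I_n\le2(\Sigma+1)$. Conversely, for $k\le J$ the integrand of $I_n$ is at least $2^{k-1}$ on $(v_k^{1/2}/2,v_k^{1/2})$. A sum of distinct powers of two is at most twice its largest term, so $I_n\ge\Sigma/8$. It therefore suffices to prove the theorem with $\Sigma$ in place of $I_n$.

For the upper bounds it is enough to bound $E\|C_n\|$. Split the line into $\{|x|\le e\}$, the sets $\{4^k<\log|x|\le4^{k+1}\}$ for $0\le k\le J$, and the remainder. By (6), the first set contributes at most a constant. On the $k$th set use (3) and (6), for sines and cosines, with $\sigma^2=v_k+16^{-k}$ and $V=\exp(4^{k+1})$. Its contribution is at most
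$$C(2^kv_k^{1/2}+2^{-k}+4^kn^{-1/2})\le C(2^kv_k^{1/2}+2^{-k}).$$
The remainder contributes at most $2n^{1/2}v_{J+1}$. By (15), $E\|C_n\|\le C(\Sigma+1)$.

For the lower bounds take $\eta=\frac1{10}$, and let $k_0$ be least with $4^{k_0}\ge s_*$. We may assume $J\ge k_0$. Use the tree with levels indexed by $k_0\le k\le J$ and
$$s_k:=4^k,\qquad e_k:=4^{k-2},\qquad p_k:=\tfrac12\big(v_k-v_{k+1}1\{k<J\}\big)+4^{k-1}/n.$$
Then $v_k/2\le\sum_{i\ge k}p_i\le v_k$, condition (7) holds, and $|h_t|\le1$. Since $(v_k/2)^{1/2}\le\sum_{i\ge k}p_i^{1/2}$, we have $n^{1/2}a\ge\Sigma/C-C$.

Let $\bar P$ be the average of the laws $((1+h_t)P_0)^{\otimes n}$. By orthonormality and (8), its density with respect to $P_0^{\otimes n}$ has second moment
$$|T|^{-2}\sum_{t,t'}(1+P_0h_th_{t'})^n\le1+\sum_kN_k^{-1}\exp\Big(2\sum_{i\le k}e_i\Big)\le1+\eta^2.$$
So $\bar P$ is within $\frac14$ of $P_0^{\otimes n}$ in total variation, whether sines or cosines are used.

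First use sines. The perturbations are odd in $u$, so they leave $f(x)+f(-x)$ unchanged, and all the resulting laws of $X$ lie in $\mathcal P(M)$. We have $\operatorname{Im}c=0$ under $P_0$, whereas $\operatorname{Im}c(t)\ge a$ under $(1+h_t)P_0$. For any $\hat c$, consider the event $\{\max_T|\operatorname{Im}\hat c|<a/2\}$. Either it has $\bar P$-probability at least $\frac38$, or its complement has $P_0^{\otimes n}$-probability at least $\frac38$. Hence $R_n^*\ge3a/16$.

Now use cosines, and let $c_0$ be the characteristic function of $X$ under $P_0$. We may assume $n^{1/2}a\ge3$. By (10) and Chebyshev's inequality, the event $\{\max_T|\operatorname{Re}c_n-c_0|\ge a/2\}$ has $\bar P$-probability at least $\frac12$. It thus has $P_0^{\otimes n}$-probability at least $\frac14$. So $E\|\operatorname{Re}C_n\|\ge n^{1/2}a/8$ under $P_0$, for which the law of $X$ lies in $\mathcal P(M)$. Q.E.D.

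**PROOF OF LEMMA 1.** We may take $U$ finite, and it suffices to obtain the factor $1+O(\eta)$. Put $\ell:=\log V$ and $K_0:=\max(2\eta^{-2},x_0)$. The functions $\varphi_t1\{t|x|\le K_0\}$ have variation at most $K_0+1$, so by (6) they contribute at most $C$. It remains to treat $\psi_t:=\varphi_t1\{t|x|>K_0\}$.

In this proof let $s_j:=\eta^{-1}(1+\eta)^j$. If $\ell\le s_0$, the lemma follows from (6). Otherwise choose $J\ge1$ with $s_{J-1}<\ell\le s_J$. Define
$$D_0:=\{|x|\le e^{s_0}\},\qquad D_j:=\{e^{s_{j-1}}<|x|\le e^{s_j}\}\quad(0<j<J),\qquad D_J:=\{|x|>e^{s_{J-1}}\},$$
and put $p_j:=P(D_j)$. The variation of $\psi_t1_{D_j}$ is at most $Ce^{s_j}$. In particular, $D_0$ contributes at most $C$.

For $j\ge1$, the function $\psi_t1_{D_j}$ equals $\cos(tx)$ when $|x|$ lies in a certain interval, and is zero otherwise. If this interval is nonempty, its left endpoint $z$ satisfies $z\ge K_0/t\ge2x_0$ and $\{z/2<|x|\le z\}\subset D_{j-1}\cup D_j$. Writing $\cos^2tx=(1+\cos2tx)/2$ and using (4), we get
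$$P(\psi_t^21_{D_j})\le q_j/2,\qquad q_j:=p_j+\eta^2(p_{j-1}+p_j)+n^{-1/2}.\tag{16}$$

As in the proof of (6), split $U$ into at most $Cs_j^3e^{s_j}$ consecutive pieces, on each of which the mean oscillation of $\psi_t1_{D_j}$ is at most $s_j^{-3}$. Let $\pi_jt$ be the first point of the piece containing $t$. The functions $(\psi_t-\psi_{\pi_jt})1_{D_j}$ have variation at most $Ce^{s_j}$ and second moment at most $2s_j^{-3}$. Since $s_J\le2\lambda$, (6) gives
$$\sum_{j=1}^JE\sup_t\big|\nu_n\big((\psi_t-\psi_{\pi_jt})1_{D_j}\big)\big|\le C\sum_{j=1}^J\big(s_j^{-1}+s_jn^{-1/2}\big)\le C.$$
So it suffices to bound $\sup_t\sum_{j\ge1}q_j^{1/2}|Z_j(t)|$, where
$$Z_j(t):=q_j^{-1/2}\nu_n(\psi_{\pi_jt}1_{D_j}).$$

Let $u$ be a unit vector in $\mathbf R^j$. By (16), $\sum_{i\le j}u_iZ_i(t)=\nu_nh$ for a function $h$ with $Ph^2\le\frac12$ and $|h|\le n^{1/4}$. By Bernstein's inequality, this sum exceeds $x^{1/2}+xn^{-1/4}$ with probability at most $e^{-x}$.

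The pieces are consecutive, so $(\pi_1t,\dots,\pi_jt)$ takes at most $\sum_{i\le j}Cs_i^3e^{s_i}$ values. Let $u$ range over an $\eta$-net of the sphere with at most $(3/\eta)^j$ points. There are at most $\exp((1+\eta)s_j-j+C)$ combinations at level $j$. Hence, with probability at least $1-e^{-x}$, for all $j$ and $t$,
$$\Big(\sum_{i\le j}Z_i(t)^2\Big)^{1/2}\le(1+O(\eta))s_j^{1/2}+C(1+x).$$
It follows that there is a random variable $\xi\ge0$ with $E\xi\le C$ such that, for all $j$ and $t$,
$$\sum_{i\le j}Z_i(t)^2\le(1+O(\eta))s_j+\xi^2.$$

Fix $t$. Removing the first $\xi^2$ units of mass from the sequence $(Z_j(t)^2)$, write $Z_j(t)^2=e_j'+e_j''$ with nonnegative terms, where
$$\sum_je_j''\le\xi^2,\qquad\sum_{i\le j}e_i'\le(1+O(\eta))s_j.$$
By Cauchy–Schwarz, $\sum(q_je_j'')^{1/2}\le C\xi$.

For the other part we use the following implication, valid for $e_j\ge0$:
$$\sum_{i\le j}e_i\le s_{j-1}\ \ (1\le j\le J)\quad\Longrightarrow\quad\sum_{j=1}^J(p_je_j)^{1/2}\le\Gamma(\ell).\tag{17}$$
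To prove it, let $w_j:=\sum_{i\ge j}p_i$, so that $w_j\le v(s_{j-1})$ by (3). Put $b:=(e_j/p_j)^{1/2}$ on $[w_{j+1},w_j)$, and $b:=0$ elsewhere. On that interval $\min(H,\ell)>s_{j-1}$. So $b$ is admissible, which proves (17).

Finally, $q_j^{1/2}\le(1+\eta)p_j^{1/2}+\eta p_{j-1}^{1/2}+n^{-1/4}$. After division by $1+O(\eta)$, both $(e_j')$ and the shifted sequence $(e_{j+1}')$ satisfy the hypothesis of (17). Also $e_1'\le C$ and $n^{-1/4}\sum(e_j')^{1/2}\le C$. Therefore
$$\sum_j(q_je_j')^{1/2}\le(1+O(\eta))\Gamma(\ell)+C.$$
Q.E.D.

**PROOF OF LEMMA 2.** Let $\mathcal M$ be the class of nonincreasing functions $\gamma:[1,2)\to[0,2]$, and put $\theta^\gamma(\omega):=\int_1^2\cos(\omega u)\gamma(u)\,du$. By (A), the function $\gamma_0(u):=yg(yu)$ belongs to $\mathcal M$, and $\theta_y=\theta^{\gamma_0}$.

For each $\gamma\in\mathcal M$ there is a probability measure $\mu$ on $[1,2]$ with $\gamma(u)=2\mu((u,2])$ almost everywhere. Thus
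$$\theta^\gamma(\omega)=\int\frac{2(\sin\omega u-\sin\omega)}{\omega}\,d\mu(u).$$
For $\omega\in(N,2N]$ the integrand is bounded by $4/N$ and is 3-Lipschitz in each variable.

Draw $\lceil C\lambda/(N\delta)^2\rceil$ points from $\mu$, and round them to a grid of mesh $\delta/100$. Apply Hoeffding's inequality on a grid of the same mesh in $\omega$. With positive probability, the resulting average is within $\delta/2$ of $\theta^\gamma$ throughout $(N,2N]$. Consequently there is a fixed family $\mathcal D_N$ of functions, with
$$\log|\mathcal D_N|\le C\lambda^4n/N^2,$$
that approximates every difference $\theta^\gamma-\theta^{\gamma'}$ to within $\delta$ on $(N,2N]$.

Consider each $D\in\mathcal D_N$ for which $\{|D|>2\delta\}$ meets at least $S_N$ cells of $(N,2N]$. Choose points $\omega_1,\dots,\omega_{S_N}$ of this set in distinct cells, and form the test function
$$h_D(u):=S_N^{-1}\sum_k\operatorname{sgn}D(\omega_k)\,\cos(\omega_ku)\,1_{[1,2)}(u).$$
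Then $|h_D|\le1$. Since $\big|\int_1^2\cos\omega u\,\cos\omega'u\,du\big|\le C/(1+|\omega-\omega'|)$, we also have $\int h_D^2\gamma_0\le C\lambda/S_N$.

Let $\bar h_D$ be the average of $h_D(|X_k|/y)$ over the $m$ observations. By Bernstein's inequality,
$$\Pr\Big(\Big|\bar h_D-\int h_D\gamma_0\Big|\ge\frac\delta4\Big)\le2\exp\Big(-\frac1C\min\Big(\frac{m\delta^2S_N}\lambda,\ m\delta\Big)\Big)\le2\exp\Big(-\frac{\lambda^5n}{CN^2}\Big).$$
The last step uses $n/N^2\le n^{1/3}$. Since $n/N^2\ge1$, a union bound over $D$ and $N$ shows that all these deviations are less than $\delta/4$ with probability at least $1-n^{-2}$.

Fix a sequence that is dense in $\mathcal M$ for the $L^1$ norm. Let $\hat\gamma$ be its first member with $|\bar h_D-\int h_D\hat\gamma|<\delta/2$ for all test functions, or $\hat\gamma:=0$ if there is none. Put $\hat\theta_y:=\theta^{\hat\gamma}$. On the event just described such a member exists, and $|\int h_D(\hat\gamma-\gamma_0)|<\delta$ for every test function.

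Suppose that $|\hat\theta_y-\theta_y|>3\delta$ somewhere in each of $S_N$ cells of $(N,2N]$. Let $D\in\mathcal D_N$ be within $\delta$ of $\hat\theta_y-\theta_y$. Then $D$ has a test function, and
$$\int h_D(\hat\gamma-\gamma_0)=S_N^{-1}\sum_k\operatorname{sgn}D(\omega_k)\,(\hat\theta_y-\theta_y)(\omega_k)>\delta.$$
This is a contradiction. Q.E.D.

**PROOF OF LEMMA 3.** The argument is the same for both signs, so take the plus sign. Put
$$\kappa:=\eta^2/s_J,\qquad P^k:=(1+k)P_0,\qquad\rho_t:=h_t/(1+k).$$
The likelihood ratio $L_t$ of $((1+k+h_t)P_0)^{\otimes n}$ with respect to $(P^k)^{\otimes n}$ is the product of $1+\rho_t$ over the observations. Let $L_{t,j}$ be the product over those with label at most $j$. It depends on $t$ only through $t_j$. Define
$$\Omega_t:=\{\log L_{t,j}\le(1-2\eta)s_j\ \text{ for all }j\}.$$

The function $\rho_t$ has $P^k$-integral zero on each label, and $|\rho_t|\le2\kappa$. Also $n\int_{\text{label}\le j}h_t^2\,dP_0=2\sum_{i\le j}e_i$. Use the inequality $(1+\rho)\log(1+\rho)\le\rho+\rho^2/2+|\rho|^3$. Under the perturbed law, $\log L_{t,j}$ then has mean at most
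$$(1+7\kappa)\sum_{i\le j}e_i\le(1-3\eta)s_j,$$
and its variance is at most $3s_j$. By Chebyshev's inequality and (8), $\Omega_t$ has probability at least $1-\eta^2$ under that law.

From now on expectations refer to $(P^k)^{\otimes n}$. Let $\bar L$ and $\tilde L$ be the averages over $t$ of $L_t$ and $L_t1_{\Omega_t}$. We have shown that $E(\bar L-\tilde L)\le\eta^2$, so $E\tilde L\ge1-\eta^2$.

Suppose that the last common ancestor of $t$ and $t'$ is at level $j\ge0$. Then
$$L_t1_{\Omega_t}L_{t'}\le e^{(1-2\eta)s_j}\,L_t\,\frac{L_{t'}}{L_{t',j}}.$$
Apart from the constant, the right side is a product over the observations. Its expectation is
$$e^{(1-2\eta)s_j}\Big(1+\int_{\text{label}>j}\frac{h_th_{t'}}{1+k}\,dP_0\Big)^n.$$
The functions $h_t$ and $h_{t'}$ are orthogonal on each label greater than $j$. So the integral is at most $2\kappa\,P_0|h_th_{t'}|\le4\kappa s_J/n=4\eta^2/n$ in absolute value. For $j\ge1$, the proportion of such pairs $(t,t')$ is at most $1/N_j$. By (8),
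$$E\tilde L^2\le e^{4\eta^2}\Big(1+\sum_{j\ge1}e^{-\eta s_j}\Big)\le1+O(\eta^2).$$
Hence $E(\tilde L-1)^2=O(\eta^2)$, and so $E|\bar L-1|=O(\eta)$. Q.E.D.

**COMPUTATION FOR THE EXAMPLE.** Here $H(v)=v^{-1/\alpha}-1$. For $\ell>1/\alpha$ put
$$v_*:=\Big(\frac{1+\alpha}{\alpha(\ell+1)}\Big)^\alpha,\qquad b_0(v):=\big(-H'(\max(v,v_*))\big)^{1/2}.$$
By convexity of $H$, the function $b_0$ is admissible. It satisfies the constraint with equality for $v\ge v_*$ and in the limit $v\to0$. The nondecreasing function $1/b_0$ is a positive mixture of the indicators $1_{(v,1]}$ with $v=0$ or $v\ge v_*$. Therefore every admissible $b$ satisfies $\int b^2/b_0\le\int b_0$, and Cauchy–Schwarz gives $\int b\le\int b_0$. Thus
$$\Gamma(\ell)=\alpha^{-1/2}\Big(v_*^{-(1-\alpha)/(2\alpha)}+\int_{v_*}^1v^{-(1+\alpha)/(2\alpha)}\,dv\Big).$$
Theorem 1 now gives the stated asymptotics of $R_n$. The orders of $R_n^*$ follow from Theorem 2 on splitting $I_n$ at $\varepsilon=n^{-\alpha/(2+2\alpha)}$.
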